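# A Short Proof of the Convergence of TD-Learning on Markov Reward Processes with Hidden States

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study Temporal Difference (TD) learning on a Markov Reward Process whose rewards depend on a hidden Markov chain that evolves independently of the observations. Amiri and Magnússon proved that the algorithm converges with probability one by reducing the claim to a general theorem on stochastic approximation with Markov noise. We give a short direct proof under the same assumptions. In particular, the step-sizes need not be monotone. A telescoping sum shows that the squared errors, weighted by the step-sizes, have a finite expected total. The fourth power of the error then has summable increments, and convergence follows. The proof uses no martingale theorem, Poisson equation, differential equation, or division of time into blocks. The only result we quote is the convergence theorem for finite Markov chains.**

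## I. Introduction

Temporal Difference (TD) learning estimates discounted rewards from a single trajectory. Its analysis is delicate because each sample is correlated with the estimate that it updates. Hidden states add a further difficulty, since the current observation no longer determines the expected reward.

Singh, Jaakkola, and Jordan [1] identified the fixed point of TD learning under partial observation. Amiri and Magnússon [2] considered a hidden chain that is independent of the observations and acts only on the rewards. They proved almost sure convergence for all deterministic step-sizes that are square-summable but not summable. Their proof, like its extension in [3], verifies the hypotheses of Proposition 4.8 of Bertsekas and Tsitsiklis [4]. The convergence argument itself lies inside that proposition.

Results of this kind are usually proved in one of two ways. The first groups the iterations into blocks and applies a supermartingale convergence theorem to the resulting process. This is the method of [4], refined in [5] and formally verified in [6] for certain polynomial step-sizes. The second extracts a martingale from the noise through a Poisson equation [7]. It underlies the theorem of Tsitsiklis and Van Roy [8] for non-increasing step-sizes, the recent rates in [9], and Kara's treatment of non-Markov processes [10].

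More elementary arguments exist for related statements. Regehr and Ayoub [11] treat fully observed Q-learning, taking the Robbins–Monro theorem as given. Kara and Yüksel [12] allow non-Markov observations, with step-sizes given by reciprocal visit counts. The analyses in [13]–[15] give mean-square bounds for particular step-sizes by conditioning on the state one mixing time in the past. None of these statements contains the theorem of [2].

The contribution of this paper is a proof of that theorem, at full strength, that needs neither of the two general methods. Its central step writes the drift of the squared error as the sum of all its past increments and conditions each increment on the time at which it was made. The Markov noise then costs only a constant plus a multiple of $\sum_k\alpha_k^2$, where $\alpha_k$ are the step-sizes.

The ingredients have precedents, and what we offer is their combination. The central step is a relative of the summation by parts in the Poisson equation method [7]. The stationary drift inequality is from [8]. The last step is a lemma on real sequences found in Alber, Iusem, and Solodov [16], which Li and Orabona [17] apply along sample paths of stochastic gradient descent. Closest in overall plan is the work of Sun, Sun, and Yin [18], who combine that lemma with a mixing-time window to obtain convergence in expectation for Markov chain gradient descent. All three steps are proved here in full.

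Section II recalls the background, and Section III describes the model. Section IV states the theorem, and Section V proves it. Section VI compares the proof with earlier ones, and Section VII concludes.

### A. Notation

Vectors and matrices are bold, with entries $\mathbf v(i)$ and $\mathbf P(i,j)$. The Euclidean norm is $\|\cdot\|_2$. The largest absolute entry of a vector, or of a function on a finite set, is $\|\cdot\|_\infty$.

## II. Preliminaries

### A. Markov Chains

For a Markov chain $(\mathcal S,p(\cdot))$ on a finite set, let $p^t(s'|s)$ be the probability of moving from $s$ to $s'$ in $t$ steps. We use the following textbook fact [19, Chapter 1 and Theorem 4.9].

**Proposition 1:** A finite, irreducible, and aperiodic Markov chain has a unique invariant distribution $\boldsymbol\pi$, and all its entries are positive. Moreover, there are $C>0$ and $\rho\in(0,1)$ such that

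$$\sum_{s'\in\mathcal S}\big|p^t(s'|s)-\boldsymbol\pi(s')\big|\le C\rho^t\qquad\text{for all } s\in\mathcal S,\ t\ge0. \tag{1}$$

### B. Step-Sizes

The following is our only condition on the step-sizes.

**Assumption 1:** The numbers $\alpha_k\ge 0$ are deterministic, with

$$\sum_{k=0}^\infty\alpha_k=\infty\qquad\text{and}\qquad\sum_{k=0}^\infty\alpha_k^2<\infty .$$

## III. Markov Reward Process with Hidden States

We work with the model of [2]. The state $S_k=(O_k,H_k)$ is a Markov chain on a finite set $\mathcal S=\mathcal O\times\mathcal H$, with any initial distribution. The learner sees $O_k$ and the reward $R_k=\mathbf R(O_k,H_k)$, where $\mathbf R\in\mathbb R^{|\mathcal O|\times|\mathcal H|}$. It never sees $H_k$.

**Assumption 2:** There are transition functions $p_{\rm O}$ on $\mathcal O$ and $p_{\rm H}$ on $\mathcal H$ such that

$$p(o',h'|o,h)=p_{\rm O}(o'|o)\,p_{\rm H}(h'|h).$$

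We write $\mathbf P_{\rm O}(o,o')=p_{\rm O}(o'|o)$. The discount factor is $\gamma\in[0,1)$, so $\mathbf I-\gamma\mathbf P_{\rm O}$ is invertible. The theorem of [2] also requires $\gamma<1$, since this matrix is singular at $\gamma=1$.

## IV. Algorithm and Main Results

Starting from any $\mathbf v_0\in\mathbb R^{|\mathcal O|}$, TD learning on the observable states performs the update

$$\mathbf v_{k+1}(o)=\begin{cases}\mathbf v_k(o)+\alpha_k\delta_k&\text{if }o=O_k,\\ \mathbf v_k(o)&\text{if }o\ne O_k,\end{cases} \tag{2}$$

where $\delta_k=R_k+\gamma\mathbf v_k(O_{k+1})-\mathbf v_k(O_k)$.

**Assumption 3:** Each of the chains $(\mathcal O,p_{\rm O}(\cdot))$ and $(\mathcal H,p_{\rm H}(\cdot))$ is irreducible and aperiodic.

We denote their invariant distributions by $\boldsymbol\pi_{\rm O}$ and $\boldsymbol\pi_{\rm H}$.

**Theorem 1** (Amiri and Magnússon [2])**:** Under Assumptions 1–3, the iterates in Equation (2) satisfy, with probability one,

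$$\lim_{k\to\infty}\mathbf v_k=\mathbf v^*:=(\mathbf I-\gamma\mathbf P_{\rm O})^{-1}\mathbf R\boldsymbol\pi_{\rm H}. \tag{3}$$

*Proof:* See Section V. ■

Thus the algorithm learns the value function of the observable chain, with each reward averaged over the invariant distribution of the hidden chain.

## V. Proof of Theorem 1

Put $\mathbf e_k=\mathbf v_k-\mathbf v^*$ and $V_k=\|\mathbf e_k\|_2^2$. We show that $\sum_k\alpha_k\mathbf E[V_k]$ is finite and deduce that $V_k\to0$ with probability one. Let $\mathcal F_k$ denote the history $S_0,\dots,S_k$, which determines $\mathbf v_0,\dots,\mathbf v_k$.

Set $\boldsymbol\pi(o,h)=\boldsymbol\pi_{\rm O}(o)\boldsymbol\pi_{\rm H}(h)$. By Assumption 2,

$$p^t-\boldsymbol\pi=(p_{\rm O}^t-\boldsymbol\pi_{\rm O})\,p_{\rm H}^t+\boldsymbol\pi_{\rm O}\,(p_{\rm H}^t-\boldsymbol\pi_{\rm H}).$$

Applying Proposition 1 to each component shows that the chain $S_k$ satisfies (1) for some $C$ and $\rho$. For a function $f$ on $\mathcal S$, write $\bar f=\sum_s\boldsymbol\pi(s)f(s)$.

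### A. The Iterates Are Bounded

Choose $N$ such that $\alpha_k\le1$ for all $k\ge N$. The vectors $\mathbf v_0,\dots,\mathbf v_N$ have finitely many possible values. Hence some constant $B>0$ bounds, in absolute value, all their entries and those of $\mathbf v^*$ and $\mathbf R/(1-\gamma)$.

For $k\ge N$, the updated entry is a convex combination of $\mathbf v_k(O_k)$ and $R_k+\gamma\mathbf v_k(O_{k+1})$. Both lie in $[-B,B]$ if $\|\mathbf v_k\|_\infty\le B$. By induction, $\|\mathbf v_k\|_\infty\le B$ for all $k$.

Scaling $\mathbf R$ and $\mathbf v_0$ by a common factor scales every $\mathbf v_k$ and $\mathbf v^*$ by that factor, so we may assume $B=1/2$. Then, on every trajectory and for all $k$,

$$\|\mathbf e_k\|_\infty\le1,\qquad|\delta_k|\le1,\qquad\|\mathbf v_{k+1}-\mathbf v_k\|_\infty\le\alpha_k. \tag{4}$$

### B. The Drift Is Negative on Average

Only the entry $O_k$ changes at step $k$, so $V_{k+1}=V_k+2\alpha_k\mathbf e_k(O_k)\delta_k+\alpha_k^2\delta_k^2$. Define the random function

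$$f_k(o,h)=\mathbf e_k(o)\,\big[\mathbf R(o,h)+\gamma(\mathbf P_{\rm O}\mathbf v_k)(o)-\mathbf v_k(o)\big]. \tag{5}$$

Since $\mathbf E[\mathbf e_k(O_k)\delta_k\,|\,\mathcal F_k]=f_k(S_k)$, we have

$$\mathbf E[V_{k+1}]\le\mathbf E[V_k]+2\alpha_k\mathbf E[f_k(S_k)]+\alpha_k^2. \tag{6}$$

Now average (5) over $\boldsymbol\pi$ and substitute $\mathbf R\boldsymbol\pi_{\rm H}=\mathbf v^*-\gamma\mathbf P_{\rm O}\mathbf v^*$. This gives

$$\bar f_k=\gamma\sum_{o,o'}\boldsymbol\pi_{\rm O}(o)\mathbf P_{\rm O}(o,o')\,\mathbf e_k(o)\mathbf e_k(o')-\sum_o\boldsymbol\pi_{\rm O}(o)\,\mathbf e_k(o)^2 .$$

By $ab\le(a^2+b^2)/2$ and the invariance of $\boldsymbol\pi_{\rm O}$, the first sum is at most the second. Therefore

$$\bar f_k\le-cV_k,\qquad\text{where } c=(1-\gamma)\min_o\boldsymbol\pi_{\rm O}(o)>0. \tag{7}$$

### C. The Weighted Errors Are Summable

We next compare $f_k(S_k)$ with $\bar f_k$. Write

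$$f_k=d_0+d_1+\dots+d_k,\qquad\text{where } d_0=f_0 \text{ and } d_j=f_j-f_{j-1}.$$

Since $B=1/2$, both factors in (5) are at most $1$ in absolute value. By (4), they change from time $j-1$ to time $j$ by at most $\alpha_{j-1}$ and $2\alpha_{j-1}$, respectively. With the convention $\alpha_{-1}=1$, it follows that $\|d_j\|_\infty\le3\alpha_{j-1}$ for all $j\ge0$.

The function $d_j$ is determined by $\mathcal F_j$. For $j\le k$, the Markov property and (1) therefore give

$$\mathbf E\big[d_j(S_k)-\bar d_j\,\big|\,\mathcal F_j\big]=\sum_s\big(p^{k-j}(s|S_j)-\boldsymbol\pi(s)\big)\,d_j(s)\le3C\rho^{k-j}\alpha_{j-1}.$$

Take expectations, sum over $j=0,\dots,k$, and put $t=k-j$:

$$\mathbf E[f_k(S_k)]\le\mathbf E[\bar f_k]+3C\sum_{t=0}^k\rho^t\alpha_{k-t-1}. \tag{8}$$

Combining (6), (7), and (8), we obtain

$$2c\,\alpha_k\mathbf E[V_k]\le\mathbf E[V_k]-\mathbf E[V_{k+1}]+\alpha_k^2+6C\sum_{t=0}^k\rho^t\alpha_k\alpha_{k-t-1}.$$

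Let $A=\sum_{k\ge-1}\alpha_k^2<\infty$. For each $t$, the Cauchy–Schwarz inequality gives $\sum_{k\ge t}\alpha_k\alpha_{k-t-1}\le A$. Summing over $k$ and using $V_k\ge0$, we conclude that

$$2c\sum_{k=0}^\infty\alpha_k\mathbf E[V_k]\le V_0+A+\frac{6CA}{1-\rho}<\infty. \tag{9}$$

### D. Convergence with Probability One

By (9), the non-negative series $\sum_k\alpha_kV_k$ has finite expectation, so it is finite with probability one. Fix a trajectory on which it is finite. By (4),

$$|V_{k+1}-V_k|=\alpha_k|\delta_k|\,\big|\mathbf e_k(O_k)+\mathbf e_{k+1}(O_k)\big|\le2\alpha_k,$$

and hence

$$|V_{k+1}^2-V_k^2|\le2\alpha_k(2V_k+2\alpha_k)=4\alpha_kV_k+4\alpha_k^2 .$$

The right side is summable, so $V_k^2$ converges, and so does $V_k$. A positive limit would force $\sum_k\alpha_kV_k=\infty$, because $\sum_k\alpha_k=\infty$. Thus $V_k\to0$, which is (3). ■

## VI. Comparison with Earlier Proofs

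The proof in [2] builds a Markov chain of triples $(O_k,O_{k+1},H_k)$, shows that it is irreducible and aperiodic, and checks five hypotheses of a general result. A complete account must also include the proof of that result. The table lists what each route uses in addition to mixing and a drift inequality such as (7), which all three share.

| Route | Treatment of the Markov noise | Passage to almost sure convergence |
|---|---|---|
| Blocks [2]–[6] | Choice of a partition of time, and error estimates within each block | Supermartingale convergence at the block endpoints, then control between them |
| Poisson equation [7], [8], [10] | Splitting into a martingale and remainders, each estimated separately | Stopping times and martingale convergence theorems |
| Section V | The telescoping sum leading to (8) | An absolutely convergent series |

Equation (8) is also what allows a short argument to reach all of Assumption 1. The two familiar shortcuts do not:

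- Conditioning one mixing time in the past, as in [13]–[15], gives an error bound of order $\alpha_k^2\log(1/\alpha_k)$ per step. This is not summable for the admissible choice $\alpha_k=1/(\sqrt k\log k)$, $k\ge2$.
- The usual summation by parts with the Poisson equation produces $\sum_k|\alpha_{k+1}-\alpha_k|$. This is infinite for the admissible choice $\alpha_k=1/k$ for odd $k$ and $\alpha_k=0$ for even $k$.

Our estimate involves only the products $\alpha_k\alpha_{k-t-1}$, which square-summability controls directly.

The general theorems in [4], [7], and [10] also cover linear function approximation, which Theorem 1 does not involve. Our proof does not cover that setting as it stands, because Section V-A uses the tabular form of the update.

## VII. Conclusion

We have proved the convergence theorem of Amiri and Magnússon, under its original assumptions, from the geometric mixing of finite Markov chains and elementary inequalities. One telescoping sum handles the dependence between samples and iterates, and squaring $V_k$ takes the place of martingale convergence. The argument also yields the explicit bound (9) on the accumulated mean-square error. A natural next question is whether an equally short proof exists with linear function approximation, where the iterates need not obey a deterministic bound.
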